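# Closed-form spectral form factors and their moments for non-interacting fermions with orthogonal and symplectic statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ikeda, Vidmar and Flynn found a closed form for the many-body spectral form factor (SFF) of non-interacting fermions whose quasienergies are drawn from the circular unitary ensemble (CUE). For the orthogonal and symplectic ensembles (COE and CSE) they gave numerical algorithms. We solve these two cases. For every system size $L$ and integer time $t\ge1$, the squared SFF is a product of $t$ explicit rational numbers. A product formula of the same shape gives all moments of real order $q>0$. From it we prove the conjectured scaling collapse and determine the scaling functions, with error bounds uniform in $L$ and integer $t$. Finally, for all three ensembles, we show that the same functions give the leading exponential behavior at real times with $t/L\to\tau\in(0,\infty)$.

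## I. Introduction

Correlations between energy levels are a basic test of quantum chaos, and the spectral form factor measures them in the time domain. In interacting chaotic systems it grows linearly. For free fermions with a chaotic single-particle spectrum it grows exponentially [1,2]. Because the SFF does not self-average [3], this growth is hard to resolve by sampling, and exact results for its mean and fluctuations are valuable.

Ikeda, Vidmar and Flynn [4,5] introduced a model in which such results are possible. Draw $\theta_1,\dots,\theta_L\in[-\pi,\pi)$ with density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$, where $\beta=1,2,4$ for the COE, CUE and CSE. Each quasienergy has multiplicity $\mu$, with $\mu=2$ for the CSE and $\mu=1$ otherwise. The $L_\beta=\mu L$ fermion modes evolve under $\mathcal U=\exp(-i\sum_j\theta_jn_j)$. We study

$$
\mathcal K^{(q)}_\beta(L,t)=\big\langle|\mathrm{Tr}\,\mathcal U^t|^{2q}\big\rangle
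=\Big\langle\prod_{j=1}^L g(t\theta_j)^\mu\Big\rangle,\qquad g(x)=|2\cos(x/2)|^{2q},\tag{1}
$$

for real $q>0$. The SFF is $\mathcal K_\beta=\mathcal K_\beta^{(1)}$.

For integer $t\ge1$, write $L_\beta=Nt+r$ with $0\le r<t$. The main result of Ref. [4] is $\mathcal K_2=(N+2)^r(N+1)^{t-r}$. For the COE and CSE, that work reduces the SFF to a sum over integer partitions and evaluates it numerically. The data suggest that $\log\mathcal K_\beta\approx L\Phi_\beta(t/L)$. This collapse is conjectured in Ref. [5], and the functions $\Phi_1$ and $\Phi_4$ are left undetermined. A later extension to paraparticles [6] also treats the CSE numerically and only outlines a method for the COE.

In this work we solve both ensembles. Let

$$
I_n=\Big\{-\tfrac{n-1}2,\,-\tfrac{n-3}2,\,\dots,\,\tfrac{n-1}2\Big\},\qquad I_0=\emptyset .
$$

We prove that for all integers $L,t\ge1$ and all real $q>0$,

$$
\mathcal K^{(q)}_\beta(L,t)^2=\prod_{j\in I_r}D^\beta_{N+1}(j/t)\prod_{j\in I_{t-r}}D^\beta_N(j/t),\tag{2}
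$$

with explicit functions $D_n^\beta$ that depend on $q$ (Theorem 1). For the SFF itself, $q=1$, they are

$$
D^1_n(c)=\frac{(n+1)(n+2)^2(n+3)}{36}\;\frac{(n+1)(n+3)-12c^2}{(n+1)^2-4c^2},\tag{3}
$$

$$
D^4_n(c)=\frac{n+2}{2}\,\big[(n+1)^2-4c^2\big]\sum_{0<y\in I_{n+2}}\frac{y^2}{y^2-c^2}\tag{4}
$$

(Theorem 2). We then prove the scaling collapse at integer times for every $q>0$ (Theorem 3). At leading exponential order, we extend it to real times proportional to $L$ (Theorem 4).

Several earlier results are close to ours. At $t=1$ the moments (1) were computed by Keating and Snaith [7]. For the CUE at any integer time they follow from Ref. [7] and Rains' theorem on powers of unitary matrices [8], so we claim nothing new in that case. Sorting indices modulo $t$ is the idea behind both Refs. [4] and [8], and we apply it to Pfaffians. The average (1) also describes a log-gas in a periodic potential. Forrester [9] solved such a gas when the period equals the mean spacing, which corresponds to $t=L$. Our main step is to evaluate the blocks of arbitrary size that appear at other times. They turn out to be Askey–Lesky polynomials [10] for the CSE and the associated functions of the second kind for the COE.

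Section II collects the results we use and expresses the averages as determinants. Section III derives the exact formulas. Section IV treats the scaling functions and non-integer times, and Sec. V lists open questions.

## II. Overview of the ensemble averages

This section fixes notation and puts the COE and CSE averages into a common form.

### A. Notation and known results

We write

$$
\Lambda_n=\mathbb Z+\tfrac{n-1}2,\qquad \Pi_n(c)=\prod_{y\in I_n}(c-y)=\prod_{y\in I_n}(c+y).
$$

Rising and falling factorials are $(x)_k$ and $x^{\underline k}$. The Fourier coefficients of a $2\pi$-periodic function $G$ are $G_k$. We use the following facts.

**Cauchy's integral** [11]. For $s\ge0$ and real $c$,

$$
\frac1{2\pi}\int_{-\pi}^\pi\big(2\cos\tfrac x2\big)^se^{icx}\,dx=\frac{\Gamma(s+1)}{\Gamma(\frac s2+1+c)\,\Gamma(\frac s2+1-c)}.\tag{5}
$$

In particular, the function $g$ in (1) has

$$
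g_k=\frac{\Gamma(2q+1)}{\Gamma(q+1+k)\Gamma(q+1-k)}=O(|k|^{-2q-1}).\tag{6}
$$

**The Keating–Snaith formula** [7]. For Haar-distributed $U\in U(n)$ and $s>0$,

$$
\big\langle|\det(1+U)|^{2s}\big\rangle=M_n(s):=\prod_{j=1}^n\frac{\Gamma(j)\Gamma(j+2s)}{\Gamma(j+s)^2}.\tag{7}
$$

By Heine's identity, this is also the $n\times n$ Toeplitz determinant with symbol $|2\cos(x/2)|^{2s}$.

**Rains' theorem** [8]. For Haar-distributed $U\in U(Nt+r)$, the spectrum of $U^t$ has the law of a union of independent CUE spectra, $r$ of size $N+1$ and $t-r$ of size $N$. Hence (2) holds for $\beta=2$ with $D^2_n(c)=M_n(q)^2$.

**De Bruijn's formulas** [12]. For $2L$ pairs of continuous functions $\psi_p,\chi_p$,

$$
\int\det[\psi_p(\theta_j),\chi_p(\theta_j)]\,d^L\theta=L!\;\mathrm{Pf}\Big[\int(\psi_p\chi_{p'}-\psi_{p'}\chi_p)\Big].\tag{8}
$$

For $L$ continuous functions $\psi_p$ and even $L$,

$$
\int_{\theta_1<\dots<\theta_L}\det[\psi_p(\theta_j)]\,d^L\theta=\mathrm{Pf}\,A,\qquad
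A_{pp'}=\iint\mathrm{sgn}(\theta'-\theta)\,\psi_p(\theta)\psi_{p'}(\theta')\,d\theta\,d\theta' .\tag{9}
$$

For odd $L$, the matrix $A$ is replaced by $\begin{pmatrix}A&v\\-v^T&0\end{pmatrix}$ with $v_p=\int\psi_p$.

### B. Determinant representation

Set $\sigma=-1$ for the COE and $\sigma=+1$ for the CSE. Call $G$ *admissible* if it is real, even, continuous and $2\pi$-periodic, with $\sum_k|k|G_k^2<\infty$. By (6), $g$ is admissible for every $q>0$.

**Lemma 1.** For $\beta=1,4$ and admissible $G$,

$$
\Big\langle\prod_{j=1}^LG(\theta_j)^\mu\Big\rangle^2=\lim_{\epsilon\to0}\;\Pi_{L_\beta}(\epsilon)^{-\sigma}\det\Big[\sum_{m\in\Lambda_{L_\beta}}(m+\epsilon)^\sigma G_{m-p}G_{m-p'}\Big]_{p,p'\in I_{L_\beta}}.\tag{10}
$$

*Proof.* Both sides equal 1 when $G=1$. It therefore suffices to prove (10) up to a factor independent of $G$.

For the CSE, the confluent Vandermonde identity shows that the density is proportional to $\det[e^{ip\theta_j},pe^{ip\theta_j}]$, with $p\in I_{2L}$. By (8), the average is proportional to $\mathrm{Pf}[(p'-p)(G^2)_{p+p'}]$. Squaring and replacing $p$ by $-p$ gives a multiple of $\det[(p+p')(G^2)_{p-p'}]$. The substitution $m\to p+p'-m$ shows that

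$$
\sum_m m\,G_{m-p}G_{m-p'}=\tfrac12(p+p')(G^2)_{p-p'},
$$

which proves this case.

For the COE, the density on the ordered sector is proportional to $\det[e^{ip\theta_j}]$, with $p\in I_L$. Apply (9) to $\psi_p=Ge^{ip\theta}$. For $|x|<2\pi$ we have the boundedly convergent expansion

$$
\mathrm{sgn}\,x=\frac1{i\pi}\sum_{0\ne m\in\Lambda_L}\frac{e^{imx}}m+\begin{cases}0&(L\text{ even})\\ x/\pi&(L\text{ odd}).\end{cases}
$$

The series contributes to $A_{p,-p'}$ a constant multiple of

$$
B_{pp'}=\sum_{m\ne0}\frac{G_{m-p}G_{m-p'}}{m}.
$$

This proves (10) for even $L$.

For odd $L$, the term $x/\pi$ adds to $A$ a matrix of the form $vw^T-wv^T$. Row and column operations using the border remove it. Since $v$ is proportional to the vector $\mathbf G=(G_p)_{p\in I_L}$, the squared average is proportional to

$$
\mathbf G^T\mathrm{adj}(B)\,\mathbf G=\lim_{\epsilon\to0}\epsilon\det\big(B_\epsilon+\epsilon^{-1}\mathbf G\mathbf G^T\big).
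$$

Here $B_\epsilon$ is $B$ with denominators $m+\epsilon$. The rank-one term is the $m=0$ term of (10), and $\Pi_L(\epsilon)/\epsilon$ has a nonzero limit. ∎

## III. Single-particle COE and CSE (integer $t$)

Throughout this section $\beta=1$ or $4$, and $t$ is a positive integer. We first split the determinant (10) into $t$ blocks. We then construct a family of orthogonal polynomials, use it to evaluate the blocks, and specialize to the SFF.

### A. Factorization identity

For admissible $g$ and $0<|c|<\frac12$, define $D_0^\beta=1$ and

$$
D_n^\beta(c)=\Pi_n(c)^{-\sigma}\det\Big[\sum_{u\in\Lambda_n}(c+u)^\sigma g_{u-y}\,g_{u-y'}\Big]_{y,y'\in I_n}.\tag{11}
$$

Reflecting $u,y,y'$ shows that $c+u$ may be replaced by $c-u$, and that $D_n^\beta$ is even.

The function $D_n^\beta$ extends analytically to $c=0$. This is clear for even $n$. For odd $n$, $\Pi_n$ has a simple zero at the origin. If $\sigma=1$, the determinant is then an odd polynomial. If $\sigma=-1$, it has at most a simple pole, because the singular term has rank one.

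**Lemma 2.** For every admissible $g$, the square of $\langle\prod_jg(t\theta_j)^\mu\rangle$ equals the right side of (2), with $D_n^\beta$ defined by (11).

*Proof.* Apply Lemma 1 to $G(\theta)=g(t\theta)$. Its coefficients are $G_{tk}=g_k$, and all others vanish. The matrix in (10) is therefore block diagonal over the residue classes of $p$ modulo $t$.

Consider the class of $-\frac{L_\beta-1}2+a$, where $0\le a<t$. For $a<r$ it is $j+tI_{N+1}$, with $j=a-\frac{r-1}2\in I_r$. For $a\ge r$ it is $j+tI_N$, with $j=a-\frac{t+r-1}2\in I_{t-r}$.

In the block $j+tI_n$, put $p=j+ty$ and $m=j+tu$. Dividing by the corresponding factors $(p+\epsilon)^\sigma$ cancels the powers of $t$ and leaves $D_n^\beta((j+\epsilon)/t)$. Now let $\epsilon\to0$. ∎

### B. Orthogonal polynomials for the blocks

From now on $g$ is the function in (1). Fix $n\ge1$ and set

$$
b=q+\tfrac{n-1}2,\qquad W_\alpha(u)=\frac1{\Gamma(\alpha+1+u)^2\,\Gamma(\alpha+1-u)^2}.
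$$

The reflection formula gives $W_\alpha(u)=O(|u|^{-4\alpha-2})$. Thus $W_b$ is a nonnegative even weight on $\Lambda_n$ with finite moments up to order $2n-1$. It is strictly positive on $I_{n+2}$.

This is a case of the Askey–Lesky weight, which Borodin and Olshanski used in harmonic analysis on unitary groups [10]. Its orthogonal polynomials are known. Since higher moments may diverge, we verify the properties we need.

Let $\delta f(u)=f(u+\frac12)-f(u-\frac12)$. For $0\le k\le n$, define

$$
P_k(u)=\frac1{(4q+2n-2k)_k}\sum_{j=0}^k(-1)^j\binom kj\Big[(b+u)^{\underline{k-j}}\,(b-u)^{\underline j}\Big]^2.\tag{12}
$$

**Lemma 3.**

(a) $P_k$ is monic of degree $k$, and $P_k(-u)=(-1)^kP_k(u)$.

(b) Let $\phi$ be a polynomial of degree at most $n-1$, or let $\phi(u)=1/(c-u)$ with $0<|c|<\frac12$. Then

$$
\sum_{u\in\Lambda_n}W_bP_k\,\phi=\frac1{(4q+2n-2k)_k}\sum_{u\in\Lambda_{n+k}}W_{b-k/2}\,\delta^k\phi.\tag{13}
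$$

In particular, $P_k$ is orthogonal to all polynomials of lower degree.

(c) The zeros of $P_n$ are real and simple. Let $z_1<z_2<\cdots$ be the positive ones, and let $y_1<y_2<\cdots$ be the positive elements of $I_n$. Then $z_l>y_l$ for each $l$.

*Proof.* (a) Expanding $\delta^k$ gives the Rodrigues formula

$$
\delta^kW_{b-k/2}=(-1)^k(4q+2n-2k)_k\,W_bP_k.\tag{14}
$$

For any polynomial $R$,

$$
\delta(W_{\alpha-1/2}R)=W_\alpha\big[(\alpha-u)^2R(u+\tfrac12)-(\alpha+u)^2R(u-\tfrac12)\big].
$$

If $R$ is monic of degree $l$, the bracket equals $(l-4\alpha)u^{l+1}$ plus lower terms. Apply this successively for $l=0,\dots,k-1$, with $\alpha=b-\frac{k-1-l}2$. The coefficients are $-(4q+2n-2k+l)\ne0$, so $P_k$ is monic of degree $k$. The parity follows from $j\to k-j$ in (12).

(b) Insert (14) and sum by parts $k$ times. The recursion in (a) gives

$$
\delta^lW_{b-k/2}=O(|u|^{-4q-2n+2k-l}),
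$$

and we also have $\delta^{k-l}\phi=O(|u|^{n-1-k+l})$. Since $k\le n$, every intermediate summand is $O(|u|^{-4q-1})$ and every boundary term is $O(|u|^{-4q})$. The sums therefore converge absolutely and the boundary terms vanish.

(c) A nonzero polynomial with at most $n$ distinct zeros that is nonnegative on $\Lambda_n$ has a positive sum against $W_b$, because $W_b>0$ at $n+2$ points.

Suppose $P_n$ changed sign at fewer than $n$ points. Multiplying it by the corresponding linear factors would give such a polynomial, whose sum vanishes by (b). Hence the zeros are real and simple.

Next let $z<z'$ be consecutive zeros. If $(z,z')$ contained no point of $\Lambda_n$, then $P_n^2/[(u-z)(u-z')]$ would give the same contradiction. Apply this to $(-z_1,z_1)$ for even $n$, or to $(0,z_1)$ for odd $n$, to get $z_1>y_1$. Applying it to $(z_l,z_{l+1})$ gives the remaining inequalities by induction. ∎

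### C. Exact moments

**Theorem 1.** For all integers $L,t\ge1$ and all real $q>0$, Eq. (2) holds for the COE and CSE with $D_0^\beta=1$ and, for $n\ge1$,

$$
D_n^1(c)=\frac{M_n(2q)}{M_1(2q)}\sum_{k\in\mathbb Z}g_k^2\,\frac{\Pi_n(c)}{\Pi_n(c+k)},\qquad
D_n^4(c)=M_n(2q)\,\frac{P_n(c)}{\Pi_n(c)}.\tag{15}
$$

Here $g_k$, $M_n$ and $P_n$ are given by (6), (7) and (12), with $b=q+\frac{n-1}2$. Values at $c=0$ are taken by continuity. For integer $q$, only the terms $|k|\le q$ contribute.

*Proof.* By Lemma 2, it remains to evaluate (11). For $y\in I_n$, Eq. (6) can be written as

$$
g_{u-y}=\Gamma(2q+1)\,\frac{(b+u)^{\underline{(n-1)/2+y}}\;(b-u)^{\underline{(n-1)/2-y}}}{\Gamma(b+1+u)\,\Gamma(b+1-u)}.
$$

The numerator is a polynomial in $u$ of degree $n-1$, and the denominator is independent of $y$. Expanding the numerators in monomials gives

$$
\det\Big[\sum_u\phi(u)g_{u-y}g_{u-y'}\Big]=C\,H_n[\phi],\qquad
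H_n[\phi]:=\det\Big[\sum_{u\in\Lambda_n}\phi(u)W_b(u)u^{k+l}\Big]_{k,l=0}^{n-1},
$$

with $C$ independent of $\phi$. For $\phi=1$, the left side is the Toeplitz determinant of $g^2$, which equals $M_n(2q)$. Also $H_n[1]>0$. Therefore

$$
D_n^\beta(c)=M_n(2q)\,\Pi_n(c)^{-\sigma}\,\frac{H_n[(c-u)^\sigma]}{H_n[1]}.\tag{16}
$$

The last ratio is evaluated by the classical arguments of Heine and Christoffel.

*CSE.* The ratio is a monic polynomial in $c$ of degree $n$. If $c$ is a zero of $P_n$, the coefficient vector of $P_n(u)/(u-c)$ is a null vector of the matrix, by orthogonality. There are $n$ distinct zeros, so the ratio equals $P_n(c)$.

*COE.* In $H_n[(c-u)^{-1}]$, replace the row functions $1,u,\dots,u^{n-1}$ by

$$
1,\quad(u-c),\quad(u-c)u,\quad\dots,\quad(u-c)u^{n-2}.
$$

Also replace the last column function $u^{n-1}$ by $P_{n-1}$. Both changes are unitriangular. By orthogonality, only the top entry of the last column survives, and its cofactor is $H_{n-1}[1]$, formed with the same weight $W_b$. Since $H_n[1]=H_{n-1}[1]\sum_uW_bP_{n-1}u^{n-1}$, we obtain

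$$
\frac{H_n[(c-u)^{-1}]}{H_n[1]}=\frac{\sum_uW_bP_{n-1}/(c-u)}{\sum_uW_bP_{n-1}u^{n-1}}.
$$

Apply (13) with $k=n-1$ to both sums. The new lattice is $\mathbb Z$, and the new weight is $W_q(u)\propto g_u^2$. Moreover,

$$
\delta^{n-1}u^{n-1}=(n-1)!,\qquad \delta^{n-1}\frac1{c-u}=\frac{(n-1)!}{\Pi_n(c-u)}.
$$

Using $g_{-k}=g_k$ and $\sum_kg_k^2=M_1(2q)$ gives (15). ∎

### D. Closed-form SFF

**Theorem 2.** For all integers $L,t\ge1$, the SFFs of the single-particle COE and CSE are given by (2) with the rational functions (3) and (4).

*Proof.* Both expressions equal 1 at $n=0$. Let $n\ge1$ and $q=1$, so that

$$
b=\tfrac{n+1}2,\qquad M_n(2)=\tfrac1{12}(n+1)(n+2)^2(n+3).
$$

For the COE, we have $g_0=2$, $g_{\pm1}=1$ and $\Pi_n(c)/\Pi_n(c\pm1)=1-n/(b\pm c)$. The sum in (15) is thus $6-n(n+1)/(b^2-c^2)$, which gives (3).

For the CSE, the weight $W_b$ is now supported on $I_{n+2}$, where it equals $\Pi_{n+2}'(y)^{-2}$. Consider

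$$
Q(c)=\Pi_{n+2}(c)\sum_{y\in I_{n+2}}\frac y{c-y}.
$$

Because $\sum y=0$, this polynomial has degree $n$ and leading coefficient $\sum y^2=M_n(2)/(n+2)$. It satisfies $Q(y)=y\,\Pi'_{n+2}(y)$ on $I_{n+2}$. Hence for $k\le n-1$,

$$
\sum_yW_b(y)Q(y)y^k=\sum_y\frac{y^{k+1}}{\Pi'_{n+2}(y)}=0,
$$

since the last sum is a divided difference of order $n+1$. The monic orthogonal polynomial is unique, so $M_n(2)P_n=(n+2)Q$. Dividing by $\Pi_n(c)$ and pairing $y$ with $-y$ gives (4). ∎

At $t=1$ we recover $\mathcal K_1=(L+2)(L+3)/6$ and $\mathcal K_4=(L+1)(2L+1)$, in agreement with Ref. [7]. The formulas also give $\mathcal K_1(2,t)=4-2/(4t^2-1)$ and $\mathcal K_4(2,2)=124/3$, both of which can be checked by direct integration.

## IV. Scaling functions

The logarithm of (2) is a midpoint Riemann sum. We compare it with the corresponding integral, describe the resulting functions, and then remove the restriction to integer times.

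### A. Scaling collapse (integer $t$)

For $\tau>0$, write $\mu/\tau=N+\nu$ with $N$ an integer and $0\le\nu<1$. Define

$$
\Phi^{(q)}_\beta(\tau)=\tau\left[\int_0^{\nu/2}\log D^\beta_{N+1}(c)\,dc+\int_0^{(1-\nu)/2}\log D^\beta_N(c)\,dc\right].\tag{17}
$$

For the CUE the integrands are constant, so $\log\mathcal K_2^{(q)}=L\Phi_2^{(q)}(t/L)$ at positive integer times.

**Theorem 3.** Let $q>0$. The functions (17) are finite and continuous. For all integers $L,t\ge1$,

$$
\Big|\log\mathcal K_1^{(q)}(L,t)-L\Phi_1^{(q)}(t/L)\Big|\le\frac{C_q}t,\tag{18}
$$

$$
\tfrac12\,e^{L\Phi_4^{(q)}(t/L)}\le\mathcal K_4^{(q)}(L,t)\le e^{L\Phi_4^{(q)}(t/L)},\tag{19}
$$

where $C_q$ depends only on $q$.

*Proof.* The representations (21) and (22) below show that $D_n^\beta>0$ on $(-\frac12,\frac12)$ and that its logarithm is integrable. The bracket in (17) takes the same value at $(N,1)$ and $(N+1,0)$, which gives continuity.

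Define the midpoint error

$$
E_F(x)=t\int_{x-1/(2t)}^{x+1/(2t)}F(c)\,dc-F(x).
$$

The cells centered at $j/t$ with $j\in I_m$ tile $[-\frac m{2t},\frac m{2t}]$. At $\tau=t/L$ we have $\nu=r/t$, so (2) gives

$$
2L\Phi-2\log\mathcal K=\sum_{j\in I_r}E_{\log D_{N+1}}(j/t)+\sum_{j\in I_{t-r}}E_{\log D_N}(j/t).\tag{20}
$$

*COE.* Take $s=n-1$ in (5). By the reflection formula, the right side equals

$$
\frac{(n-1)!\,\sin\pi(\frac{n+1}2-c)}{\pi\,\Pi_n(c)}.
$$

It follows from (15) that

$$
D_n^1(c)=\frac{M_n(2q)}{M_1(2q)}\frac{J_\rho(c)}{J_1(c)},\qquad
J_f(c)=\int_{-\pi}^\pi\cos^{n-1}(x/2)\cos(cx)f(x)\,dx,\tag{21}
$$

where

$$
\rho(x)=\sum_k(-1)^kg_k^2e^{ikx}=\frac1{2\pi}\int_{-\pi}^{\pi}g(x')g(x+\pi-x')\,dx'>0.
$$

For $f\in\{1,\rho\}$ and $|c|\le\frac12$, we have

$$
|J_f'(c)|\le\pi J_f(0),\qquad|J_f''(c)|\le\pi^2J_f(0),\qquad J_f(c)\ge J_f(\tfrac12).
$$

The ratio $J_f(\frac12)/J_f(0)$ is a ratio of consecutive moments of $\cos(x/2)$. By Cauchy–Schwarz it is nondecreasing in $n$, so it is bounded below by its positive value at $n=1$. Thus $|(\log D_n^1)''|$ is bounded uniformly in $n$ and $c$. Each of the $t$ terms in (20) is then $O_q(t^{-2})$, which proves (18).

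*CSE.* By Lemma 3,

$$
D_n^4(c)=M_n(2q)\prod_{l=1}^{\lfloor n/2\rfloor}\frac{z_l^2-c^2}{y_l^2-c^2},\qquad z_l>y_l\ge l-\tfrac12.\tag{22}
$$

The function $\kappa(y)=(y-c)^{-2}+(y+c)^{-2}$ decreases for $y>|c|$. With $F_0(c)=-\log\cos\pi c$, we get

$$
0\le(\log D_n^4)''=\sum_l[\kappa(y_l)-\kappa(z_l)]\le\sum_{l\ge1}\kappa(l-\tfrac12)=F_0''.
$$

A convex function has nonnegative midpoint error, so $0\le E_{\log D_n^4}\le E_{F_0}$.

Since $F_0$ is a power series in $c^2$ with nonnegative coefficients, $E_{F_0}(x)$ is even and increases with $|x|$. Hence $\sum_{j\in I_m}E_{F_0}(j/t)$ increases with $m$ for $m\le t$. At $m=t$ it equals $t\log2-(t-1)\log2=\log2$, because

$$
\int_{-1/2}^{1/2}F_0(c)\,dc=\log2,\qquad\prod_{j\in I_t}2\cos(\pi j/t)=2.
$$

The right side of (20) therefore lies in $[0,2\log2]$, which proves (19). ∎

### B. Ramp, cusps and plateau

We now read off the shape of the SFF, setting $q=1$ and dropping the superscript.

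*Early times.* Equations (3) and (4) give $\log(D_n^1/n^4)\to-\log36$ and $\log(D_n^4/n^4)\to-\log4$. The first limit is uniform on $[0,\frac12]$. The second is dominated by a constant plus $|\log(1-2c)|$. Hence, as $\tau\to0$,

$$
\Phi_1(\tau)=\tau\log\frac1{6\tau^2}+o(\tau),\qquad\Phi_4(\tau)=\tau\log\frac2{\tau^2}+o(\tau).
$$

The growth rate $\Phi_\beta(\tau)/\tau$ thus diverges logarithmically, with twice the CUE coefficient. The numerics of Ref. [4] suggested a divergence for the COE but could not establish it.

*Late times in the COE.* For $\tau\ge1$,

$$
\Phi_1(\tau)=\tau\int_0^{1/(2\tau)}\log\frac{4-6c^2}{1-c^2}\,dc=\log2-\frac1{48\tau^2}+O(\tau^{-4}).
$$

The constant fitted in Ref. [4] as $0.030$ is therefore $1/(48\log2)\approx0.03006$.

*The CSE plateau.* We have $D_1^4=6$ and $D_2^4(c)=(36-80c^2)/(1-4c^2)$. For integers $L\le t\le2L$, this gives

$$
\mathcal K_4(L,t)=6^L\prod_{j\in I_{2L-t}}\left(\frac{t^2-\frac{20}9j^2}{t^2-4j^2}\right)^{1/2}.
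$$

The SFF exceeds its plateau value $6^L$ for $L\le t\le2L-2$, and equals it at all integers $t\ge2L-1$. The overshoot is exponentially large, since $e^{\Phi_4(1)}\approx7.27$.

*Cusps in the CSE.* The derivative of the bracket in (17) with respect to $\nu$ is

$$
\tfrac12\log\frac{D_{N+1}(\nu/2)}{D_N((1-\nu)/2)}.
$$

By (22), $D_n^4$ has a simple pole at $c=\frac12$ exactly when $n\ge2$ is even. Hence $\Phi_4$ has a cusp with logarithmically divergent slopes at each of $\tau=1,\frac12,\frac13,\dots$. This last statement holds for every $q>0$.

### C. Scaling collapse (non-integer $t$)

For non-integer $t$, the function $g(t\theta)$ is not $2\pi$-periodic and Lemma 2 does not apply. At small sizes, Ref. [4] found oscillations between integer times that spoil the collapse. We show that they are subexponential in $L$ when $t$ is proportional to $L$.

**Theorem 4.** Let $\beta\in\{1,2,4\}$ and $q>0$, with quasienergies in $[-\pi,\pi)$. If $t_L$ are real numbers with $t_L/L\to\tau\in(0,\infty)$, then

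$$
\lim_{L\to\infty}\frac1L\log\mathcal K_\beta^{(q)}(L,t_L)=\Phi_\beta^{(q)}(\tau).
$$

*Proof.* Abbreviate $\mathcal K(t)=\mathcal K^{(q)}_\beta(L,t)$. It suffices to show that

$$
\log\mathcal K(t)\ge\log\mathcal K(s)-o(L)\qquad\text{whenever }|s-t|\le1\text{ and }t/L\to\tau.\tag{23}
$$

Indeed, we can apply (23) to $t_L$ and $\lfloor t_L\rfloor$ in both orders, then use the integer-time result and the continuity of $\Phi$. We prove (23) by a small change of variables, a method for log-gases that goes back to Johansson [13].

**Step 1: an averaging inequality.** Let $V=\mu\log g$. This function is bounded above and has mean zero over a period. We claim that

$$
\int_0^1V(x+aw)\,da\ge V(x)-C\qquad(x\in\mathbb R,\ 0\le w\le1).\tag{24}
$$

Up to a bounded term, $V$ is a positive multiple of $\log\Delta$, where $\Delta(x)$ is the distance from $x$ to $\pi+2\pi\mathbb Z$. If $w\le\Delta(x)/2$, then $\Delta(x+aw)\ge\Delta(x)/2$. Otherwise, for $\eta\le1$, the set of $a\in[0,1]$ with $\Delta(x+aw)<\eta w$ has measure at most $2\eta$. This gives

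$$
\int_0^1\log\Delta(x+aw)\,da\ge\log w-2\ge\log\Delta(x)-2-\log2,
$$

and (24) follows.

**Step 2: a family of maps.** Fix a small $\epsilon>0$. Choose smooth functions $\chi,\omega$ from the circle to $[0,1]$ such that:

- $\chi=1$ for $|\theta|\le\pi-\epsilon$, and $\chi=0$ near $\pm\pi$;
- $\omega=0$ for $|\theta|\le\pi-2\epsilon$, and $\omega=1$ for $|\theta|\ge\pi-\epsilon$.

For $a\in[0,1]$, put

$$
\xi_a(\theta)=(s-t)\theta\chi(\theta)+a\,\omega(\theta),\qquad\varphi_a(\theta)=\theta+\xi_a(\theta)/t.
$$

For large $L$, each $\varphi_a$ is a diffeomorphism of the circle. Let $V_t$ be the periodic extension of $V(t\theta)$ from $[-\pi,\pi)$. Then, for large $L$,

$$
\int_0^1V_t(\varphi_a(\theta))\,da\ge V(s\theta)-C\,\mathbf 1_{\{|\theta|>\pi-2\epsilon\}},\tag{25}
$$

with $C$ independent of $\epsilon$.

To see this, first take $|\theta|\le\pi-\epsilon$. The integrand is then $V(s\theta+a\omega(\theta))$, so there is equality where $\omega=0$ and (24) applies elsewhere. For $|\theta|>\pi-\epsilon$, the point $\varphi_a(\theta)$ moves with speed $1/t$ and crosses $\pm\pi$ at most once. The left side is then a sum of at most two integrals of $V$ over intervals of length at most 1. It is bounded below, while $V(s\theta)$ is bounded above.

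**Step 3: the change in the density.** Define

$$
Y_a(\theta,\theta')=\tfrac12[\xi_a(\theta)-\xi_a(\theta')]\cot\frac{\theta-\theta'}2.
$$

This function is continuous on the torus. Integrating at fixed $\theta-\theta'$ shows that it has mean zero. The addition formula for the sine gives, uniformly,

$$
\frac{|e^{i\varphi_a(\theta)}-e^{i\varphi_a(\theta')}|}{|e^{i\theta}-e^{i\theta'}|}=1+\frac{Y_a(\theta,\theta')}t+O_\epsilon(t^{-2}).
$$

Substitute $\theta_j\to\varphi_a(\theta_j)$ in the integral defining $\mathcal K(t)$. The Jacobian, the diagonal terms and the remainders contribute $O_\epsilon(L/t+L^2/t^2)=O_\epsilon(1)$ to the exponent. Now average over $a$. Jensen's inequality, (25), and the fact that $Y_a$ is affine in $a$ give

$$
\mathcal K(t)\ge\Big\langle\exp\Big[\sum_jV(s\theta_j)-CX+\frac\beta{2t}\sum_{j,k}Y_{1/2}(\theta_j,\theta_k)-O_\epsilon(1)\Big]\Big\rangle,\tag{26}
$$

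where $X$ counts the indices $j$ with $|\theta_j|>\pi-2\epsilon$.

**Step 4: equidistribution.** Let $S_m=\sum_je^{im\theta_j}$ and $\lambda=1-1/L$. The inequality $|1-e^{ix}|\le\lambda^{-1/2}|1-\lambda e^{ix}|$ implies

$$
\sum_{j\ne k}\log|e^{i\theta_j}-e^{i\theta_k}|\le-\sum_{m\ge1}\frac{\lambda^m}m|S_m|^2+O(L\log L).
$$

By Jensen's inequality, the normalizing constant of the density relative to independent uniform angles is at least 1. So for fixed $m\ge1$ and $\eta>0$, the event $|S_m|>\eta L$ has probability at most $e^{-\gamma L^2}$, for some $\gamma>0$ and all large $L$.

The function $Y_{1/2}$ is a combination, with bounded coefficients, of two fixed continuous functions of mean zero. The indicator of $|\theta|>\pi-2\epsilon$ has a continuous majorant of mean less than $\epsilon$. Approximating these three functions uniformly by trigonometric polynomials, we find that

$$
X\le\epsilon L,\qquad\Big|\sum_{j,k}Y_{1/2}(\theta_j,\theta_k)\Big|\le\epsilon L^2
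$$

outside an event of probability at most $e^{-\gamma_\epsilon L^2}$, where $\gamma_\epsilon>0$.

Discarding that event in (26) gives

$$
\mathcal K(t)\ge\exp\Big[-\Big(C+\frac{\beta L}{2t}\Big)\epsilon L-O_\epsilon(1)\Big]\Big(\mathcal K(s)-4^{q\mu L}e^{-\gamma_\epsilon L^2}\Big).
$$

Each $\theta_j$ is uniform and $V$ has mean zero, so Jensen's inequality also gives $\mathcal K(s)\ge e^{-O(L/s)}$. The subtracted term is therefore negligible. Letting $L\to\infty$ and then $\epsilon\to0$ proves (23). ∎

## V. Discussion and Conclusion

Together with the known CUE formula, Theorem 1 determines all positive moments of $|\mathrm{Tr}\,\mathcal U^t|^2$ for the three Dyson ensembles, at every size and positive integer time. This variable is bounded, so the moments also determine its distribution.

In each ensemble the problem splits into residue classes modulo $t$. For the CUE, a class contributes a factor that depends only on its size, and the result is a sequence of pure exponential ramps. For the COE and CSE the factor also depends on the position $c$ of the class. This dependence produces the algebraic approach to the plateau in the COE and the cusps in the CSE.

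Some questions remain. At non-integer times we have obtained only the leading exponential order, and the size of the corrections is open. Our exact formulas rely on Pfaffians and do not cover other values of $\beta$. It would also be interesting to know whether the functions (17), averaged over the local density of states, describe fermions with GOE or GSE Hamiltonians.
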